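# Doubling the rate exponent of variable smoothing for nonconvexly constrained nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the convergence theorem of Kume and Yamada for variable smoothing, without changing their algorithm. That theorem leaves two questions: (i) whether all cluster points are stationary, and (ii) whether the exponent $1/2$ in its rate can be raised. We answer (i) affirmatively, assuming only $C^1$ inner mappings. For (ii), we consider bounded runs with a semialgebraic, or definable, penalty. If the inner mappings are $C^\infty$, then $1/2$ can be replaced by any exponent below $1$, for every admissible decay rate of the smoothing parameter. No Kurdyka–Łojasiewicz property of the cost is needed. The complexity drops from $O(\epsilon^{-3})$ to $O(\epsilon^{-2-\delta})$ for every $\delta>0$, and to $O(\epsilon^{-3/2-\delta})$ for an accelerated variant. For finite smoothness we give explicit exponents, with a matching lower bound for $\ell_1$-type penalties over a range of algorithm parameters.

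**Index Terms:** variable smoothing, weakly convex function, Moreau envelope, near-critical values, sparse spectral clustering

## 1. Introduction

Sparse PCA, robust matrix recovery and sparse spectral clustering all minimize a nonsmooth cost over a nonconvex set. When this set is the image of a Euclidean space, they are instances of

**Problem 1.1.** Let $F:\mathbb R^d\to\mathcal X$ parametrize a subset of a Euclidean space $\mathcal X$. For $h:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathbb R^q$, put $H:=h\circ F$ and $S:=G\circ F$. The task is to
$$\operatorname*{minimize}_{y\in\mathbb R^d}\ \varphi(y):=H(y)+g(S(y)),$$
where (i) $H$ and $S$ are $C^1$; (ii) $g:\mathbb R^q\to\mathbb R$ is $L$-Lipschitz and $g+\frac\eta2\|\cdot\|^2$ is convex, with $L,\eta>0$; (iii) $\inf\varphi>-\infty$.

Kume and Yamada [1] extended the variable smoothing of Böhm and Wright [2] to this problem. Their method (Algorithm 1 below) takes one backtracking gradient step on $\varphi_{\mu_n}:=H+{}^{\mu_n}g\circ S$ per iteration. Here ${}^\mu g$ is the Moreau envelope and $\mu_n\propto n^{-1/\alpha}$ with $\alpha>1$. Write
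$$a_n:=\|\nabla\varphi_{\mu_n}(y_n)\|,\qquad \beta:=1-1/\alpha.$$
If $\nabla\varphi_{\mu_n}$ is globally $O(1/\mu_n)$-Lipschitz and the initial stepsize is large enough, their main theorem [1, Thm. 3.3] gives
$$\min_{n_0\le n\le n_1}a_n\le\kappa\big((n_1+1)^\beta-n_0^\beta\big)^{-1/2}.\tag{1}$$
It also shows that limits of subsequences along which $a_n\to0$ are stationary. Two questions remain: (i) the status of the other cluster points, and (ii) the exponent in (1).

Regarding (i), the extended paper [3] also gives a subsequential guarantee (see also [4]). For linear $S$, Tao [5] and Xu, Li and Pong [6] proved convergence of the iterates. They require a Kurdyka–Łojasiewicz (KL) property and sufficiently fast decay of $\mu_n$. The rates in [6] depend on a KL exponent.

Regarding (ii), the known complexity of variable smoothing is $O(\epsilon^{-3})$ [2, 3, 7]. A convex $g$ leads by conjugation to a nonconvex-concave minimax problem. For such problems, accelerated methods reach the order $\epsilon^{-5/2}$ [8, 9], which is optimal for deterministic first-order methods in unrestricted dimension [9]. The order $\epsilon^{-2}$ has been obtained for convex $g$ and $G=\mathrm{Id}$ on a compact manifold [10]. For gradient descent on one fixed smooth definable function, Josz [11] obtained the rate $o(1/n)$.

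In this paper, Theorem 3.5 settles (i) and raises the exponent in (1). For (ii), only $g$ has to be definable. The mappings $H$ and $S$ need only be smooth, so $\varphi$ need not have the KL property. We start from Yomdin's idea [12] of controlling near-critical values through Taylor polynomials. His theorem gives no gain when applied to $\varphi_\mu$, which is in general only $C^{1,1}$ and has curvature of order $1/\mu$. Moreover, the near-critical values move with $\mu_n$, so the iterates can cross them repeatedly. Lemmas 3.2–3.4 deal with these obstacles. Corollary 3.6 gives the resulting complexities, and the Appendix proves a lower bound.

**Notation.** $DS$ is the Jacobian of $S$, $(\cdot)^*$ is the adjoint, $\partial$ is the limiting subdifferential, and $\#$ is cardinality. For an integer $k\ge2$, $C^{k-1,1}$ is the class of $C^{k-1}$ mappings whose derivatives of order $k-1$ are locally Lipschitz. It contains $C^k$. We set
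$$\theta_{k,d}:=\max\Big\{\frac12,\ \frac{k-1}{k+d-2}\Big\}.$$

## 2. Preliminary

The Moreau envelope is ${}^\mu g(z):=\min_{z'}\{g(z')+\|z'-z\|^2/(2\mu)\}$, and the minimizer is denoted by $\operatorname{prox}_{\mu g}(z)$.

**Fact 2.1.** Let $0<\mu,\mu'<1/(2\eta)$ and $v:=(z-\operatorname{prox}_{\mu g}(z))/\mu$.

(a) The envelope is $C^1$ in $(\mu,z)$, with $\nabla\,{}^\mu g(z)=v\in\partial g(\operatorname{prox}_{\mu g}(z))$ and $\partial_\mu\,{}^\mu g(z)=-\|v\|^2/2$. Also $\|v\|\le L$ and $g-L^2\mu/2\le{}^\mu g\le g$.

(b) $\operatorname{prox}_{\mu g}$ is $2$-Lipschitz, $\nabla\,{}^\mu g$ is $1/\mu$-Lipschitz, and ${}^\mu g$ is $2\eta$-weakly convex.

(c) $\|\nabla\,{}^\mu g(z)-\nabla\,{}^{\mu'}g(z)\|\le L|\mu-\mu'|/\mu'$.

Parts (a) and (b) are standard [2, 13]. Part (c) follows from (b) and the identity $v=\nabla\,{}^{\mu'}g(z+(\mu'-\mu)v)$.

A point $y$ is *stationary* if $0\in\partial\varphi(y)=\nabla H(y)+DS(y)^*\partial g(S(y))$ [13, 10.6]. In line with [2, 3], we call $y$ *$\epsilon$-stationary* if $R(y)\le\epsilon$, where
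$$R(y):=\inf_{z\in\mathbb R^q,\ v\in\partial g(z)}\max\{\|S(y)-z\|,\ \|\nabla H(y)+DS(y)^*v\|\}.$$
Since $\partial g$ is bounded and has a closed graph, $R$ is continuous and vanishes exactly at the stationary points. Fact 2.1(a) gives
$$R(y)\le\max\{\|\nabla\varphi_\mu(y)\|,\ L\mu\}.\tag{2}$$

*Definable* refers to a fixed o-minimal expansion of the real field. Semialgebraic functions are definable, and definability is preserved by infima and differentiation. From [14, Chs. 3, 6, 7] we use three facts.

- *Cell decomposition:* a definable set is a finite union of cells.
- *Definable choice:* a definable family of nonempty sets has a definable selection.
- *Uniform monotonicity:* in a definable family of mappings of one real variable, every domain splits into a uniformly bounded number of points and open intervals, such that all coordinates are $C^1$ and monotone on each of these intervals.

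Call a continuous path *$m$-tame* if its domain splits into at most $m$ intervals in whose interiors all coordinates are $C^1$ and monotone.

**Lemma 2.2.** For a definable family of bounded sets $A_t$, there is $m$ with the following property. Each $A_t$ is a union of at most $m$ pieces, and any two points of a piece are joined in $A_t$ by an $m$-tame path whose first coordinate is affine.

*Proof.* Decompose $\{(t,x):x\in A_t\}$ into cells. In a cell, each $x_i$ either equals a continuous definable function of $(t,x_1,\dots,x_{i-1})$ or ranges between two such functions $f_i^-<f_i^+$. These are finite because the fibers are bounded. Discard the coordinates of the first kind, and replace the others by $(x_i-f_i^-)/(f_i^+-f_i^-)$. This maps each nonempty fiber homeomorphically onto an open cube or a point.

The preimages of segments form a definable family of paths, so they are uniformly tame. Their first coordinate is affine because $f_1^\pm$ depend only on $t$. ∎

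**Definition 2.3.** We call $g$ a *kink penalty* if $g(z)=\sum_i g_i(z_i)$ with definable $g_i$, and there is a finite set $B\subset\mathbb R$ such that every $g_i$ has a Lipschitz derivative on each component of $\mathbb R\setminus B$.

The $\ell_1$-norm, MCP and SCAD are kink penalties.

## 3. Faster convergence of variable smoothing with parametrization

> **Algorithm 1** (Kume and Yamada [1])
>
> **Input:** $y_1\in\mathbb R^d$, $\tau>2$, $\alpha>1$, $c,\rho\in(0,1)$, $\bar\gamma>0$.
>
> For $n=1,2,\dots$:
> 1. Set $\mu_n:=(\tau\eta)^{-1}n^{-1/\alpha}$.
> 2. Let $\gamma_n$ be the first $\gamma\in\{\bar\gamma,\rho\bar\gamma,\rho^2\bar\gamma,\dots\}$ with $\varphi_{\mu_n}(y_n-\gamma\nabla\varphi_{\mu_n}(y_n))\le\varphi_{\mu_n}(y_n)-c\gamma a_n^2$.
> 3. Set $y_{n+1}:=y_n-\gamma_n\nabla\varphi_{\mu_n}(y_n)$.

Put $u_n:=\varphi_{\mu_n}(y_n)$ and $w_n:=u_n+L^2\mu_n/2$. Step 2 and Fact 2.1(a) give
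$$\inf\varphi\le w_{n+1}\le w_n-c\gamma_na_n^2.\tag{3}$$
Thus $w_n$ decreases to a finite limit $w_\infty$. We also use $\mu_{2N}\ge\mu_N/2$, and $\mu_n-\mu_{n+1}\le\mu_N/N$ for $n\ge N$.

**Lemma 3.1.** Let $K$ be a closed ball and $\delta>0$. There is $\sigma>0$ such that $\gamma_n\ge\sigma\mu_n$ whenever $y_n\in K$ and $a_n\ge\delta$. If $H,S\in C^{1,1}$, the condition $a_n\ge\delta$ can be dropped. If $S$, $DS$ and $\nabla H$ are globally Lipschitz, both conditions can be dropped.

*Proof.* For $y_n\in K$, the numbers $a_n$ are bounded, so all trial points lie in a fixed ball. On that ball, let $L_S$ be a Lipschitz constant of $S$. Let $\omega$ be a common nondecreasing modulus of continuity there of the mappings $\nabla H+DS^*v$, $\|v\|\le L$.

The quadratic upper bound for ${}^{\mu_n}g$ gives, at a trial point $y'$,
$$\varphi_{\mu_n}(y')\le u_n-\gamma a_n^2+\gamma a_n\omega(\gamma a_n)+\frac{L_S^2\gamma^2a_n^2}{2\mu_n}.$$
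So $\gamma$ is accepted if $a_n=0$ or $\omega(\gamma a_n)/a_n+L_S^2\gamma/(2\mu_n)\le1-c$. If $a_n\ge\delta$, or if $\omega$ is linear, this holds for all trial values $\gamma\le s\mu_n$ with a fixed $s>0$. Take $\sigma:=\min\{\bar\gamma/\mu_1,\rho s\}$. In the global case, $L_S$ and $\omega$ do not depend on $K$. ∎

For the next three lemmas, fix a closed ball $K$, let $g$ be definable, and let $H,S\in C^{k-1,1}$. The letter $C$ denotes constants that may change from line to line. They depend only on $g,d,k,K$, the algorithm parameters, and bounds for the $C^{k-1,1}$ norms of $H,S$ on bounded sets.

For $0<r\le1$, let $\mathcal Q_r$ be the set of closed cubes of the grid $r\mathbb Z^d$ that meet $K$. Then $\#\mathcal Q_r\le Cr^{-d}$. For each $y_n\in K$, choose a cube $Q(n)\ni y_n$. Let $H_Q,S_Q$ be the Taylor polynomials of degree $k-1$ at the center of $Q$.

We leave the envelope intact and treat the Taylor error of $S$ as an extra variable. With a constant $C_0$, define
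$$\Phi_Q(\mu,\zeta):=H_Q(y)+{}^\mu g(S_Q(y)+e),\qquad \zeta=(y,e)\in\Omega_Q:=Q\times\{\|e\|\le C_0r^k\}.$$
For $C_0$ large enough, Taylor's theorem shows that each $y\in Q$ has a lift $\hat y:=(y,S(y)-S_Q(y))\in\Omega_Q$ with
$$\begin{aligned}
|\Phi_Q(\mu,\hat y)-\varphi_\mu(y)|&\le C_0r^k,\\
\|\nabla_y\Phi_Q(\mu,\hat y)-\nabla\varphi_\mu(y)\|&\le C_0r^{k-1},\\
\partial_\mu\Phi_Q(\mu,\hat y)&=\partial_\mu\varphi_\mu(y).
\end{aligned}\tag{4}$$
No factor $1/\mu$ appears, because both envelopes are evaluated at $S(y)$. For $t\ge r^{k-1}$, put
$$A_Q(t):=\{(\mu,\zeta)\in(0,\mu_1]\times\Omega_Q:\ \|\nabla_y\Phi_Q(\mu,\zeta)\|\le t\}.$$
These sets belong to one definable family, whose parameters are $t$, the cube and the polynomial coefficients. Hence Lemma 2.2 applies with $m\le C$.

Along a $C$-tame path in $A_Q(t)$, the $y$-part has length at most $Cr$ and the $e$-part has length at most $Cr^k$. Since $\|\nabla_e\Phi_Q\|\le L$,
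$$\int|\langle\nabla_\zeta\Phi_Q,\dot\zeta\rangle|\le Ctr.\tag{5}$$

We also use an elementary **covering rule**. A finite set $I$ of integers, colored with at most $M$ colors, is covered by at most $M$ disjoint intervals $[m,n]$ whose endpoints lie in $I$ and share a color. To see this, let $m$ be the first uncovered element, let $n$ be the last element of its color, and repeat.

**Lemma 3.2.** Let $0<\epsilon\le1$ and $r:=\epsilon^{1/(k-1)}$.

(a) For $Q\in\mathcal Q_r$, the pairs $(\mu,y)\in(0,\mu_1]\times Q$ with $\|\nabla\varphi_\mu(y)\|\le\epsilon$ can be colored with at most $C$ colors, so that pairs of equal color satisfy
$$|\varphi_\mu(y)-\varphi_{\mu'}(y')|\le Cr^k+\tfrac12L^2|\mu-\mu'|.$$

(b) Let $I\subset\{n\ge N: y_n\in K,\ a_n\le\epsilon\}$ be finite, and let $M:=\#\{Q(n):n\in I\}$. Then
$$\sum_{n\in I}\gamma_na_n^2\le C(Mr^k+\mu_N).$$

*Proof.* (a) By (4), $(\mu,\hat y)\in A_Q((1+C_0)\epsilon)$. Color the pair by a piece containing this point. Integrate $\Phi_Q$ along the path of Lemma 2.2, using (5), $|\partial_\mu\Phi_Q|\le L^2/2$ and the monotonicity of $\mu$. Then apply (4).

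(b) Color $n$ by $Q(n)$ together with the color of $(\mu_n,y_n)$. If $m\le n$ share a color, then (3), part (a) and $\epsilon^2\le r^k$ give
$$c\sum_{j=m}^n\gamma_ja_j^2\le w_m-w_n+c\bar\gamma\epsilon^2\le Cr^k+L^2(\mu_m-\mu_n).$$
Sum over the disjoint intervals of the covering rule. ∎

For kink penalties, backtracking takes short steps only in a small fraction of the cubes.

**Lemma 3.3.** Let $g$ be a kink penalty, and let $\epsilon,r$ be as above. For each $N$ there are numbers $\lambda_Q\in[1,C/\mu_N]$ such that
$$\sum_{Q\in\mathcal Q_r}\lambda_Q\le Cr^{-d}(1+r/\mu_N),$$
and $\gamma_n\ge1/(C\lambda_{Q(n)})$ whenever $N\le n\le2N$, $y_n\in K$ and $a_n\le\epsilon$.

*Proof.* Let $Q^+$ be the closed $\bar\gamma r$-neighborhood of $Q$. Since $\epsilon\le r$, all trial points of such an iteration lie in $Q(n)^+$. For $b\in B$, call $(i,b)$ *active* on $Q$ if $|S_i-b|\le L\mu_N$ somewhere on $Q^+$. Set
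$$\lambda_Q:=1+\mu_N^{-1}\sum_{(i,b)\text{ active}}\max_{Q^+}\|\nabla S_i\|^2.$$

Let $\mu\in[\mu_{2N},\mu_N]$. Suppose no pair with index $i$ is active. Then $\operatorname{prox}_{\mu g_i}$ maps the interval $S_i(Q^+)$ into one component of $\mathbb R\setminus B$. Hence $({}^\mu g_i)'=g_i'\circ\operatorname{prox}_{\mu g_i}$ is $C$-Lipschitz there. For the remaining $i$, it is $2/\mu_N$-Lipschitz. Therefore $\nabla\varphi_\mu$ is $C\lambda_Q$-Lipschitz on $Q^+$, and
$$\gamma_n\ge\min\{\bar\gamma,\ 2\rho(1-c)/(C\lambda_{Q(n)})\}.$$

It remains to bound the sum. If $(i,b)$ is active on $Q$, then every $y\in Q$ satisfies
$$|S_i(y)-b|<\delta:=C(r+\mu_N),\qquad \max_{Q^+}\|\nabla S_i\|^2\le2\|\nabla S_i(y)\|^2+Cr^2.$$
Fix a smooth compactly supported $\chi\ge0$ that equals $1$ within distance $\sqrt d$ of $K$. Let $T_\delta$ be the projection onto $[-\delta,\delta]$. Integration by parts gives
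$$\int_{\{|S_i-b|<\delta\}}\chi\|\nabla S_i\|^2=-\int T_\delta(S_i-b)\operatorname{div}(\chi\nabla S_i)\le C\delta.$$
So the sum of $\max_{Q^+}\|\nabla S_i\|^2$ over the cubes on which $(i,b)$ is active is at most $Cr^{-d}\delta$. Sum over the finitely many pairs. ∎

The term $\mu_N$ in Lemma 3.2(b) pays for the motion of the near-critical values, and it dominates when $\alpha$ is large. To remove it, we show that nearby near-critical values move at nearly equal speeds.

**Lemma 3.4.** Let $r:=N^{-1/(k-1)}$ and $M:=\#\mathcal Q_r$. There are $\Lambda\in[1,CM^2\log(2N)]$ and an interval $J\subset[\mu_{2N},\mu_N]$ of length at least $\mu_N/\Lambda$ with the following property. For all $\mu\in J$, $Q,Q'\in\mathcal Q_r$, $\zeta\in\Omega_Q$ and $\zeta'\in\Omega_{Q'}$,
$$\mu_N|\partial_\mu\Phi_Q-\partial_\mu\Phi_{Q'}|\le\Lambda E,\qquad E:=\frac1N+\|\nabla_y\Phi_Q\|+\|\nabla_y\Phi_{Q'}\|+|\Phi_Q-\Phi_{Q'}|.$$
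Here $\Phi_Q$ is evaluated at $(\mu,\zeta)$ and $\Phi_{Q'}$ at $(\mu,\zeta')$.

*Proof.* For $E>1$ it suffices that $\Lambda\ge\mu_1L^2/2$. For the other case, consider the $P\le M^2\log_2(2N)$ ordered triples $(Q,Q',t)$ in which $t\in[1/N,1]$ is a power of $2$. Given $\lambda>0$, call $\mu\in[\mu_{2N},\mu_N]$ *bad* for a triple if some $\zeta,\zeta'$ satisfy
$$E\le t,\qquad \mu_N(\partial_\mu\Phi_Q-\partial_\mu\Phi_{Q'})>\lambda t.$$

Select such witnesses definably in $\mu$ and in all parameters, including $\lambda$. By uniform monotonicity, the bad set consists of at most $C$ points and open intervals, and the witnesses are $C^1$ with monotone coordinates on each interval.

On a compact subinterval of length $\ell$, the difference $\Phi_Q-\Phi_{Q'}$ along the witnesses changes by at most $2t$. Integrating its derivative and using (5) gives $\lambda t\ell/\mu_N\le2t+Ctr$. Thus each bad set has measure at most $C\mu_N/\lambda$.

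Take $\lambda$ to be a sufficiently large constant multiple of $P$. The bad sets then cover at most half of $[\mu_{2N},\mu_N]$. Their complement has at most $CP$ components, so one component $J$ has length at least $\mu_N/(CP)$. For $\mu\in J$ and $E\le1$, choose $t\in[E,2E)$ and use both orders of $Q,Q'$. This gives the bound $2\lambda E$, so $\Lambda:=CP$ works. ∎

These estimates lead to the main result.

**Theorem 3.5.** Let $(y_n)$ be generated by Algorithm 1 for Problem 1.1, and let $K$ be a closed ball.

(a) Every cluster point of $(y_n)$ is stationary. If $S$, $DS$ and $\nabla H$ are globally Lipschitz, then, even for unbounded runs,
$$R(y_n)\le\kappa\sqrt{w_n-w_\infty}+L\mu_n\longrightarrow0.$$

(b) Let $g$ be definable, $H,S\in C^{k-1,1}$ and $\theta:=\theta_{k,d}$. Whenever $n_0\le n_1$ and $y_{n_0},\dots,y_{n_1}\in K$,
$$\min_{n_0\le n\le n_1}a_n\le\kappa\max\Big\{\big((n_1+1)^\beta-n_0^\beta\big)^{-\theta},\ (n_1-n_0+1)^{-1/2}\Big\}.\tag{6}$$
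The second term can be omitted if $\theta\beta\le1/2$, in particular if $\alpha\le2$.

(c) If in addition $g$ is a kink penalty and $d\ge2$, then (b) holds with $\theta:=\theta_{k,d-1}$.

(d) Let $g$ be definable and $H,S\in C^\infty$. For every $\alpha>1$ and $\theta\in(0,1)$, whenever $y_N,\dots,y_{2N}\in K$,
$$\min_{N\le n\le2N}a_n\le\kappa N^{-\theta\beta}.$$

In each part, $\kappa$ is independent of $y_1$ and of the indices. In (b) and (c) it depends only on the quantities allowed for $C$.

*Proof of (a).* We adapt a classical path-length argument (cf. [15]). Suppose that a cluster point $\bar y$ has $R(\bar y)>0$. Choose $\delta,s>0$ with $R\ge\delta$ on the closed ball $K'$ of radius $2s$ about $\bar y$. Choose $m$ with
$$\|y_m-\bar y\|\le s,\qquad L\mu_m<\delta,\qquad w_m-w_\infty\le c\delta s.$$
If $y_m,\dots,y_n\in K'$, then (2) gives $a_m,\dots,a_n\ge\delta$. By (3),
$$\|y_{n+1}-y_m\|\le\sum_{j=m}^n\gamma_ja_j\le\frac{w_m-w_\infty}{c\delta}\le s.$$
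By induction, $y_n\in K'$ and $a_n\ge\delta$ for all $n\ge m$. Lemma 3.1 and $\sum\mu_n=\infty$ now give $\sum\gamma_na_n^2=\infty$, contradicting (3).

In the globally Lipschitz case, $R$ is Lipschitz, and Lemma 3.1 with (3) gives $\liminf a_n=0$. For $\epsilon>0$, let $m\ge n$ be the first index with $a_m\le\epsilon$. As above, $\|y_m-y_n\|\le(w_n-w_\infty)/(c\epsilon)$. By (2),
$$R(y_n)\le\epsilon+L\mu_n+\operatorname{Lip}(R)\,\frac{w_n-w_\infty}{c\epsilon}.$$
Take the infimum over $\epsilon$.

*Proof of (b) and (c).* Put $p:=1/\theta\in[1,2]$ and $W:=\{n\in[N,2N]:y_n\in K\}$. We claim that for all $\epsilon>0$,
$$\sum_{n\in I}a_n^2\le C\big(\epsilon^{2-p}/\mu_N+1\big),\qquad I:=\{n\in W:a_n\le\epsilon\}.\tag{7}$$
On $W$ we have $\gamma_n\ge\sigma\mu_N/2$. Applying (3) between the first and last elements of $W$ gives $\sum_W\gamma_na_n^2\le C$. This proves (7) if $p=2$ or $\epsilon>1$.

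Otherwise, let $r:=\epsilon^{1/(k-1)}$. In case (b), we have $r^{k-d}=\epsilon^{2-p}$, so (7) follows from Lemma 3.2(b).

In case (c), $p<2$ means $k\ge d$, and $r^{k-d+1}=\epsilon^{2-p}$. Take the numbers $\lambda_Q$ of Lemma 3.3, and apply Lemma 3.2(b) to each $I_\lambda:=\{n\in I:\lambda_{Q(n)}>\lambda\}$. This gives
$$\sum_{n\in I}a_n^2\le C\int_0^{C/\mu_N}\sum_{n\in I_\lambda}\gamma_na_n^2\,d\lambda\le C\Big(r^k\sum_Q\lambda_Q+1\Big)\le C\Big(\frac{r^{k-d+1}}{\mu_N}+1\Big).$$
So (7) holds in both cases.

Apply (7) to the ranges $2^j\epsilon<a_n\le2^{j+1}\epsilon$, $j\ge0$, and sum the geometric series:
$$\#\{n\in W:a_n>\epsilon\}\le C\big(\epsilon^{-p}/\mu_N+\epsilon^{-2}\big).\tag{8}$$
Now let $\ell:=n_1-n_0+1$ and $N:=\max\{n_0,\lceil n_1/2\rceil\}$. At least $\ell/2$ indices of $[n_0,n_1]$ belong to $W$. Hence (8) yields
$$\min_{n_0\le n\le n_1}a_n\le C\max\{(\ell\mu_N)^{-\theta},\ell^{-1/2}\}.$$
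Since $(n_1+1)^\beta-n_0^\beta\le\ell(n_1+1)^{\beta-1}\le\tau\eta\,\ell\mu_N$, this proves (6). The last assertion of (b) follows from $(n_1+1)^\beta-n_0^\beta\le\ell^\beta$.

*Proof of (d).* Choose $k$ with $3d/(k-1)<(1-\theta)\beta$, and take $r,M,\Lambda,J$ from Lemma 3.4. Then $\Lambda=o(N)$. Since $a_n\le C$ for $y_n\in K$, we may assume $N\ge8\Lambda$.

Shrink $J$ to a closed interval of length $\mu_N/(4\Lambda)$. The set $W:=\{n:\mu_n\in J\}$ consists of at least $N/(4\Lambda)-1\ge N/(8\Lambda)$ consecutive integers. By the choice of $k$, it suffices to prove
$$a_*:=\min_{n\in W}a_n\le\frac{CM\Lambda}{N\mu_N}.\tag{9}$$
We may therefore assume $a_*\ge\max\{\mu_1,8/(c\sigma)\}\Lambda/(N\mu_N)$. Then $a_*\ge1/N$ and
$$(2\Lambda/N)\,a_j\le(c/2)\gamma_ja_j^2\qquad(j\in W).\tag{10}$$

Fix $\epsilon\ge a_*$. Color each $n\in W$ with $a_n\le\epsilon$ by its cube $Q=Q(n)$ and by a piece of $A_Q((1+C_0)\epsilon)$ containing $(\mu_n,\hat y_n)$. We claim that indices $m\le n$ of equal color satisfy
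$$\sum_{j=m}^n\gamma_ja_j^2\le C\epsilon.\tag{11}$$
The last term of this sum is at most $C\epsilon$, so let $m<n$. Parametrize the path of Lemma 2.2 as $(\mu,\zeta(\mu))$, $\mu\in[\mu_n,\mu_m]$, and define
$$b(\mu):=u_m-\int_\mu^{\mu_m}\partial_\mu\Phi_Q(s,\zeta(s))\,ds.$$
By (4) and (5), $|b(\mu)-\Phi_Q(\mu,\zeta(\mu))|\le C\epsilon$ and $|b(\mu_n)-u_n|\le C\epsilon$. For $m<j\le n$, put
$$D_j(\mu):=\varphi_\mu(y_j)-b(\mu)\quad(\mu_j\le\mu\le\mu_{j-1}),\qquad V:=\sum_{j=m+1}^n\int_{\mu_j}^{\mu_{j-1}}|D_j'|.$$

Follow the difference between the current smoothed cost and $b(\mu)$ as $\mu$ decreases from $\mu_m$ to $\mu_n$. It starts at $0$ and ends within $C\epsilon$ of $0$. Its continuous variation is $V$. Its only jumps are downward, by at least $c\gamma_ja_j^2$ at $\mu_j$ for $m\le j<n$. Consequently,
$$|D_j|\le V+C\epsilon,\qquad c\sum_{j=m}^{n}\gamma_ja_j^2\le V+C\epsilon.\tag{12}$$

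For $\mu\in[\mu_j,\mu_{j-1}]$, Fact 2.1(c) gives $\|\nabla\varphi_\mu(y_j)\|\le a_j+C/N$. Apply Lemma 3.4 to $\hat y_j$ and $\zeta(\mu)$. With (4) and (12), we obtain
$$|D_j'(\mu)|\le(\Lambda/\mu_N)(a_j+V+C\epsilon).$$
Integration gives $V\le(\Lambda/N)\sum_{j=m+1}^na_j+(V+C\epsilon)/4$. By (10), it follows that
$$V\le\frac c2\sum_{j=m}^n\gamma_ja_j^2+C\epsilon.$$
Together with (12), this proves (11).

The covering rule now gives $\sum_{n\in W,\,a_n\le\epsilon}\gamma_na_n^2\le CM\epsilon$ for all $\epsilon\ge a_*$. Summing over the ranges $2^ja_*\le a_n<2^{j+1}a_*$ yields $\sum_W\gamma_n\le CM/a_*$. On the other hand, $\sum_W\gamma_n\ge\sigma N\mu_N/(16\Lambda)$. This proves (9). ∎

**Corollary 3.6.** Let $g$ be definable, $H,S\in C^{k-1,1}$ and $k\ge d$.

(a) Let $\alpha:=2+\frac{d-1}{k-1}$. A bounded run of Algorithm 1 reaches an $\epsilon$-stationary point in $O(\epsilon^{-\alpha})$ iterations. For a kink penalty and $d\ge2$, the same holds with $\alpha:=2+\frac{d-2}{k-1}$. If $H,S\in C^\infty$, the choice $\alpha=2$ gives $O(\epsilon^{-2-\delta})$ for every $\delta>0$.

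(b) Let $S$, $DS$ and $\nabla H$ be globally Lipschitz, and let $\{\varphi\le\varphi(y_1)+L^2\mu_1/2\}$ be bounded. The accelerated variant described below finds an $\epsilon$-stationary point with
$$O\big(\epsilon^{-\frac32-\frac{d-1}{k-1}}\log(1/\epsilon)\big)$$
evaluations of $\nabla\varphi_\mu$. If $H,S\in C^\infty$, this is $O(\epsilon^{-3/2-\delta})$ for every $\delta>0$.

*Proof.* (a) The first two choices are $\alpha=1+1/\theta$, for which $\theta\beta=1/\alpha\le1/2$. Use (2) and (6) on $[N,2N]$. For the last choice, use Theorem 3.5(d).

(b) We combine Lemma 3.2(a) with the standard accelerated proximal point scheme (cf. [8]). For small $\epsilon$, fix $\mu:=\epsilon/L$. By Fact 2.1, $\varphi_\mu$ is $\ell$-weakly convex with
$$\ell:=1+\operatorname{Lip}(\nabla H)+L\operatorname{Lip}(DS)+2\eta\operatorname{Lip}(S)^2.$$
Thus $\psi_n:=\varphi_\mu+\ell\|\cdot-y_n\|^2$ is $\ell$-strongly convex and has an $\ell'$-Lipschitz gradient, where $\ell'=O(1/\epsilon)$.

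After $j$ steps, Nesterov's method [16, Sec. 2.2] reduces the squared distance to the minimizer by a factor at most $(1+\ell'/\ell)e^{-j\sqrt{\ell/\ell'}}$. Start it at $y_n$, and run $O(\epsilon^{-1/2}\log(1/\epsilon))$ steps to reduce the distance by the factor $\ell/(4\ell')$. The output $y_{n+1}$ satisfies $\|\nabla\psi_n(y_{n+1})\|\le\frac\ell2\|y_{n+1}-y_n\|$.

Write $a_n:=\|\nabla\varphi_\mu(y_n)\|$. Then $a_{n+1}\le\frac52\ell\|y_{n+1}-y_n\|$, and strong convexity gives
$$\varphi_\mu(y_n)-\varphi_\mu(y_{n+1})\ge\ell\|y_{n+1}-y_n\|^2\ge a_{n+1}^2/(7\ell).$$
So the $y_n$ stay in the stated level set, and at most $C$ indices have $a_n>1$.

For $t\le1$, apply Lemma 3.2(a) with $r=t^{1/(k-1)}$. Each of the $Cr^{-d}$ colors contains at most $1+Cr^k/t^2\le Cr^k/t^2$ indices with $a_n\in(t/2,t]$. Summing over dyadic $t$, only $O(\epsilon^{-1-(d-1)/(k-1)})$ indices have $a_n>\epsilon$. Conclude by (2). The method does not depend on $k$, which gives the $C^\infty$ statement. ∎

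**Remark 3.7 (Comparison with earlier results).**

(a) Theorem 3.5(a) removes the choice of a subsequence from [1, Thm. 3.3]. Its first assertion also removes the Lipschitz assumption and the lower bound on $\bar\gamma$.

(b) On $[N,2N]$, the bound (6) has a strictly better exponent than (1) for every $\alpha>1$ once $k>d$, or $k\ge d$ for kink penalties. By (8), a bound of this order holds for most iterates in the window.

(c) The exponent in Corollary 3.6(a) is below the value $5/2$ of [8, 9] for $k>2d-1$. Each iteration uses one gradient and $O(\log(1/\epsilon))$ function values. The exponent in Corollary 3.6(b) is below $5/2$ for $k>d$, and below $2$ for $k>2d-1$.

**Remark 3.8 (Scope).** The faster rates need hypotheses beyond those of (1), and their constants depend on the dimension. They therefore do not contradict dimension-free lower bounds. Extra smoothness is unavoidable: by Theorem A.1, the exponent $1/2$ cannot be raised uniformly when $k=2$ and $d\ge3$. For finite $k$, we do not claim that (6) is optimal when $\theta\beta>1/2$ or $2\rho(1-c)\le1$.

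## 4. Application to sparse spectral clustering

Let $\mathbf L\in\mathbb R^{m\times m}$ be a normalized graph Laplacian and $l$ the number of clusters. The formulation in [1, Sec. 4] is Problem 1.1 with
$$H(V)=\operatorname{Tr}(U^{\mathsf T}\mathbf LU),\qquad S(V)=UU^{\mathsf T},\qquad U=O(I-V)(I+V)^{-1}I_{m\times l}.$$
Here $O$ is a fixed orthogonal matrix and $I_{m\times l}$ consists of the first $l$ columns of $I$. The variable $V$ ranges over a linear space of skew-symmetric matrices, and $g$ is a multiple of the $\ell_1$-norm or of MCP.

The global Lipschitz conditions follow from the assumptions verified in [1, Sec. 4.1]. Theorem 3.5(a) therefore gives $R(V_n)\to0$ along every run.

Since $I+V$ is always invertible, $H$ and $S$ are $C^\infty$, and both penalties are semialgebraic. The experiments in [1] use $\alpha=2$, for which (1) gives the order $N^{-1/4}$. For a bounded run, Theorem 3.5(d) and (2) give
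$$\min_{N\le n\le2N}R(V_n)=O(N^{-1/2+\delta})\qquad\text{for every }\delta>0.$$
Boundedness remains an assumption here, because compactness of the constraint set does not bound $V_n$.

## Appendix: Optimality of the exponent

We show that $\theta_{k,d-1}$ cannot be increased in the uniform bound of Theorem 3.5(c). The slow function follows Whitney's example [17] and uses a snowflake curve in the spirit of Assouad [18]. An additional nonsmooth coordinate forces backtracking to take short steps.

**Theorem A.1.** Let $k,d\ge2$ and $\theta>\theta_{k,d-1}$. Fix parameters of Algorithm 1 with $2\rho(1-c)>1$. There are a linear $S:\mathbb R^d\to\mathbb R$ and a constant $C$ such that, with $g=|\cdot|$, the following holds. For every large $N$ there are $y_1$ and $H$, with $\|H\|_{C^{k-1,1}(\mathbb R^d)}\le C$, for which
$$\|y_n\|\le C,\qquad a_n\ge C^{-1}N^{-\theta\beta}\qquad(1\le n\le N).$$

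*Proof.* **Step 1: a long curve.** Let $\nu:=\min\{k,d-1\}$. For even $m$, put
$$b:=8m,\qquad \ell:=7m+m^\nu,\qquad D:=\log\ell/\log b\in[1,\nu].$$
Since $D\to\nu$ as $m\to\infty$, we can fix $m$ with $(k-1)/(k-2+D)<\theta$.

Define a lattice path from $0$ to $be_1$ as follows. Advance by unit steps in direction $e_1$. On each slice $x_1=3m+1,\dots,4m$, also traverse a fixed Hamiltonian path of $\{0,\dots,m-1\}^{\nu-1}$ that starts at $0$, alternately forward and backward. This *generator* has length $\ell$.

Let $\Gamma_0$ be one edge of $\mathbb Z^{d-1}$ at the origin. Obtain $\Gamma_{j+1}$ by dilating $\Gamma_j$ by $b$ and replacing each edge by a congruent lattice copy of the generator. A point of a copy that lies off its edge has one coordinate farther than $3m$ from $b\mathbb Z$, and all others within $m$ of $b\mathbb Z$. Such a point determines its edge, so every $\Gamma_j$ is self-avoiding.

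The consecutive subpaths of $\Gamma_j$ of length $\ell^i$ lie within sup-distance $b^i/4$ of the consecutive edges of $b^i\Gamma_{j-i}$. Nonconsecutive edges of the latter are at sup-distance at least $b^i$. Hence points whose arc-length parameters differ by more than $2\ell^i$ are at distance at least $b^i/2$.

Round all corners of $\Gamma_j$ by one fixed small smooth arc. The resulting curve $\Gamma$ has length $\ell_\Gamma\asymp b^{jD}$ and lies within distance $Cb^j$ of the origin. In arc length,
$$|s-s'|\le C\big(1+\|\Gamma(s)-\Gamma(s')\|^D\big).\tag{13}$$
Here and below, constants do not depend on $j$.

**Step 2: a function.** The curve has finitely many local shapes. So there is a fixed $\varrho\in(0,1/4)$ such that each $x$ within $3\varrho$ of $\Gamma([1,\ell_\Gamma-1])$ has a unique nearest point $\Gamma(s(x))$. For small $\varrho$, the functions $s$ and $P(x):=\|x-\Gamma(s(x))\|^2/2$ have uniformly bounded derivatives of orders $1,\dots,k$ there, and
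$$\tfrac12\le\|\nabla s\|\le2,\qquad\nabla s\perp\nabla P,\qquad\|\nabla P\|^2=2P.$$

Let $U$ be the closed $\varrho$-neighborhood of $\Gamma([1,\ell_\Gamma-1])$, and let $f:=P-s$. Write $T_x$ for the Taylor polynomial of $f$ of degree $k-1$ at $x$. For $x,x'\in U$ and $0\le i<k$,
$$\|\nabla^i(f-T_x)(x')\|\le C\|x-x'\|^{k-i}.\tag{14}$$
For $\|x-x'\|\le\varrho$, this is Taylor's theorem. Otherwise it follows from the derivative bounds, (13) and $D\le k$.

Put $r:=b^{-j}$. The function $r^kf(\cdot/r)$ on $rU$ also satisfies (14), and its derivatives of orders $0,\dots,k-1$ are bounded by $C$. Whitney's extension theorem [19, Ch. VI, Thm. 4] states that such a bounded jet on a closed set extends to the whole space with comparable $C^{k-1,1}$ norm. Let $H_0$ be this extension.

For $y=(x,z)\in\mathbb R^{d-1}\times\mathbb R$, set $H(y):=\lambda H_0(x)$ and $S(y):=Az$. Here $\lambda>0$ is a small constant and $A\ge1$ is chosen below.

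**Step 3: motion along the curve.** Start at $x_1=r\Gamma(1)$. While $X_n:=x_n/r$ lies in $U$,
$$X_{n+1}=X_n-\tilde\gamma_n\nabla f(X_n),\qquad\tilde\gamma_n:=\lambda r^{k-2}\gamma_n\le\lambda\bar\gamma.$$
For small $\lambda$, Taylor's theorem gives
$$P(X_{n+1})\le(1-2\tilde\gamma_n)P(X_n)+C\tilde\gamma_n^2\le\varrho^2/2,\qquad 0\le s(X_{n+1})-s(X_n)\le5\tilde\gamma_n.$$
Thus $X_n\in U$ as long as
$$5\lambda r^{k-2}\sum_{i<n}\gamma_i\le\ell_\Gamma-2.\tag{15}$$
For these $n$, we have $e_n:=\|\nabla H(y_n)\|\in[\epsilon,5\epsilon]$, where $\epsilon:=\lambda r^{k-1}/2$.

**Step 4: short steps.** Put
$$\vartheta:=\rho(1-c)>\tfrac12,\qquad \xi_*:=2\sqrt{\vartheta(2\vartheta-1)},\qquad\bar t:=2+75/\xi_*^2.$$
Choose $A$ with $\bar t\mu_1/A^2<\bar\gamma$. Write $\tilde\mu_n:=\mu_n/A^2$ and $\xi_n:=z_n/\tilde\mu_n$, and start with $\xi_1=\xi_*\epsilon$. Then ${}^{\mu_n}g(Az)=\tilde\mu_n\psi(z/\tilde\mu_n)$, where $\psi(\xi)=\xi^2/2$ for $|\xi|\le A$ and $\psi(\xi)=A|\xi|-A^2/2$ otherwise.

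Assume inductively that $X_n\in U$ and $\xi_*\epsilon\le|\xi_n|\le1/2$. A trial step $\gamma=t\tilde\mu_n$ changes $H$ by $-\gamma e_n^2(1+\delta)$, where $|\delta|\le(1-c)/2$ for small $\lambda$. It is accepted exactly when
$$\psi((t-1)\xi_n)-\xi_n^2/2+ct\xi_n^2\le t(1-c+\delta)e_n^2.\tag{16}$$

If $|t-1||\xi_n|>A$, then $t>3$ and the left side is at least $t|\xi_n|/4$. Acceptance would force $|\xi_n|\le150\epsilon^2$, which is impossible for large $j$. So the accepted step lies in the quadratic region of $\psi$, and (16) gives
$$t\le2(1-c)+3e_n^2/\xi_n^2\le\bar t.$$

By the choice of $A$, the first trial was rejected. Hence the trial $t/\rho$ was made and rejected. Since $\psi(\xi)\le\xi^2/2$, this implies $t>\vartheta(2+e_n^2/\xi_n^2)$. Therefore
$$\xi_*\epsilon\le(2\vartheta-1)|\xi_n|+\frac{\vartheta\epsilon^2}{|\xi_n|}\le(t-1)|\xi_n|\le(1-2c)|\xi_n|+\frac{75\epsilon}{\xi_*}.$$
Now $|\xi_{n+1}|=(\mu_n/\mu_{n+1})(t-1)|\xi_n|$, so the lower bound on $|\xi_n|$ persists. Since $0<1-2c<1$ and $\mu_n/\mu_{n+1}\to1$, the upper recursion gives $|\xi_{n+1}|\le C\epsilon$, with $C$ independent of $n$. This is at most $1/2$ for large $j$.

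Thus $\gamma_n\le\bar t\mu_n$ as long as $X_n\in U$.

**Step 5: choice of $j$.** Take the least $j$ for which (15) holds with the sum replaced by $\bar t\sum_{i\le N}\mu_i\asymp N^\beta$. Then $r^{-(k-2+D)}\asymp N^\beta$, so $j$ is large when $N$ is. Steps 3 and 4 apply to all $n\le N$. They give $\|y_n\|\le C$ and
$$a_n\ge\epsilon\ge C^{-1}N^{-\beta(k-1)/(k-2+D)}\ge C^{-1}N^{-\theta\beta}.\qquad∎$$
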